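# Causal Inference for Imaging Exposures with More Instruments than Subjects: Minimax Rates in a Gaussian Polygenic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan, Li and Zhu (2026) estimate the causal effect of an image from $n$ subjects by selecting $J$ instruments among $p$ genetic variants. Their error bound vanishes only if $J^2\log p\ll n$. We determine how far this can be improved in a Gaussian version of their model, with spike-and-slab genetic effects, $d$ heritable image components and unknown bounded correlation among variants. We assume that $J$ exceeds $n+d$ by a power of $n$ and that $p$ is polynomial in $n$. For a known image covariance with polynomial eigenvalue decay, we obtain the minimax rate over a Sobolev ball up to logarithmic factors, and up to constants above the instrument selection threshold. With enough heritable components, the effect is estimable for $J=n^{2-\varepsilon}$, although the first stage is not. The threshold for consistency has an explicit constant and lies strictly below the threshold for finding the instruments. If the image covariance is completely unknown and $p\ge n^{2+\varepsilon}$, then for equally heritable components the critical exponent of $J$ for testing the effect falls from $2$ to $3/2$.

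## 1 Introduction

This paper studies how thinly the genetic basis of an image can be spread before Mendelian randomization fails. The setting is the functional linear structural equation model (FLSEM) of Li, Fan, Li and Zhu (2026). Their procedure selects instruments, estimates their effects on the image, and regresses the outcome on the fitted image. The first-stage bound in their Theorem 2 is at least of order $(J\log p/n)^{1/2}$. The prediction bound in their Theorem 3 is at least of order $J^2\log p/n$.

We consider $J\gg n$, where the first stage cannot be estimated at all. An image nevertheless has an advantage over a scalar exposure. If the same variants act on many of its components, those components reveal something about which variants are active, even when they have no effect on the outcome. We find how much this information is worth for causal inference.

All results concern the Gaussian random-effects model of Section 2, with $J\ge n^{\delta}(n+d)$ and $2J\le p\le n^{1/\delta}$ for a fixed $\delta>0$. The image covariance is known except in (C4).

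(C1) We prove a minimax lower bound for the functional effect. It is governed by an explicit effective sample size $N$, which rises from $n^2/p$ to $n^2/J$ through three phases as heritable components are added.

(C2) A polynomial-time three-step estimator, tuned with the model constants, attains the bound up to logarithmic factors. It attains it up to constants in the interior of the last phase. Every active variant may have a direct effect on the outcome, provided these effects are balanced.

(C3) We find the threshold for consistent estimation, including its constant. Just above it, the causal effect is estimated at a polynomial rate, yet no list of $2J$ variants can be guaranteed to contain a positive fraction of the active ones.

(C4) We find the limits of the nullity test for equally heritable components and $p\ge n^{2+\varepsilon}$. Up to factors $n^{o(1)}$, the critical value of $J$ is $n\sqrt d$ when the image covariance is known, and $n\sqrt{d\wedge n}$ when it is completely unknown.

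### 1.1 Related Work

Rates for functional and nonparametric instrumental regression are given by Florens and Van Bellegem (2015) and Chen and Reiss (2011). A recent preprint (arXiv:2612.39251) treats weak identification in the nonparametric model. Mei, Fan and Guo (2026) study invalid instruments for multiple treatments, and Wang, Li, Yu and Wang (2026) study them for imaging responses. Our difficulty is a different one, namely that the relevant instruments are hidden and outnumber the subjects.

For a scalar exposure and $K<n$ given instruments, Mikusheva and Sun (2022) show that consistent testing is possible exactly when the concentration parameter is much larger than $\sqrt K$. In our scaling their criterion reads $n^2/K\to\infty$. The choices $K=p$ and $K=J$ give the two endpoints of our $N$. Zhao, Chen, Wang and Small (2019) combine a three-sample design with spike-and-slab weights. We use such a design, together with the split-sample estimator of Angrist and Krueger (1995).

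It is known that multiple responses help to recover a common support (Obozinski, Wainwright and Jordan, 2011). The closest result is that of Ramesh, Murthy and Tyagi (2021). With an independent design for each response and $n<J/2$, they show that exact recovery takes on the order of $(J/n)^2\log p$ responses. That scale reappears here, but our target is the causal effect, which becomes estimable before the support does.

The three-phase exponent and the selection threshold below come from rare and weak feature selection for classification (Donoho and Jin, 2009; surveyed by Jin and Ke, 2016). Our lower bound lets the covariance of the covariates depend on the signal, as in Cai and Guo (2017) and Verzelen and Gassiat (2018). We are not aware of earlier matching bounds for a causal effect in this regime.

Section 2 describes the model, Section 3 the estimator and test, and Section 4 the results. Section 5 discusses their scope. Proofs are in Sections A and B.

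## 2 A Polygenic FLSEM

We observe $n$ independent copies of $(X,Z,Y)$, where $X\in\mathbb R^p$ and $Z\in L^2(\mathcal T)$. Given the parameters, the triple is centred Gaussian and

$$Y=X^\top\beta+\int_{\mathcal T}Z(t)B(t)\,dt+\epsilon,\qquad \operatorname{Cov}(X,\epsilon)=0. \tag{1}$$

The correlation between $\epsilon$ and $Z$ is unrestricted. For a known orthonormal basis $\{\varphi_j\}$ and $a>1/2$, write

$$Z=\sum_{j\ge1}j^{-a}z_j\varphi_j,\qquad B=\sum_{j\ge1}b_j\varphi_j,\qquad \theta_j=j^{-a}b_j,$$

where the scores $z_j$ are independent $N(0,1)$. Thus $\int ZB=\sum_j\theta_jz_j$.

### 2.1 The first stage

The heritable scores are $z=(z_1,\dots,z_d)^\top$. We parametrize their covariance with $X$ by

$$X_\ell=s_\ell(g_\ell^\top z+\xi_\ell),\qquad \xi\sim N(0,\Xi)\text{ independent of }Z,\qquad \Xi_{\ell\ell}=1. \tag{2}$$

Equation (2) has no causal meaning. Regressing $Z$ on $X$ gives the exposure equation $Z=\sum_\ell X_\ell C_\ell+E$ of the FLSEM, with $E$ independent of $X$.

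The loadings are drawn once, before the subjects, with all draws independent:

$$g_\ell=\chi_\ell\bar g_\ell,\qquad \chi_\ell\sim\text{Bernoulli}(J/p),\qquad \bar g_\ell\sim N(0,\Omega/J),\qquad \Omega=\operatorname{diag}(h_1,\dots,h_d). \tag{3}$$

Let $G$ have rows $g_\ell^\top$, and let $S=\{\ell:\chi_\ell=1\}$ be the active set.

Uncorrelated standardized variants correspond to $s_\ell=(1+\|g_\ell\|^2)^{-1/2}$ and $\Xi=I+\operatorname{diag}(GG^\top)-GG^\top$, which is a covariance matrix whenever $\|G\|\le1$. In that case $C_\ell=0$ off $S$, and $h_j$ is asymptotically the heritability of $z_j$.

### 2.2 The effective sample size

Put

$$\mu=\frac{n^2}{4J^2}\sum_{j\le d}h_j^2,\qquad q=\log\frac pJ .$$

The number $\mu$ measures the evidence that the images provide on whether one variant is active. The number $q$ measures the prior evidence against. Define

$$\psi(\mu)=\max_{0\le u\le1}\{uq-u(1+u)\mu\}=
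\begin{cases}q-2\mu,&\mu\le q/3,\\ (q-\mu)^2/(4\mu),&q/3<\mu<q,\\ 0,&\mu\ge q.\end{cases}$$

With $\psi=\psi(\mu)$, the effective sample size is

$$N=\frac{n^2}{J}e^{-\psi}. \tag{4}$$

For $d'\le d$, we write $\mu[d']$, $\psi[d']$ and $N[d']$ for these quantities computed from $h_1,\dots,h_{d'}$.

## 3 Estimation

Let $r>0$ be the smoothness of $B$ and $\alpha=r+a$. Given $\omega\in(0,1/2)$, split the subjects into groups $I_1,I_2,I_3$ of sizes $n_1,n_2,n_2$, where $n_2=\lfloor\omega n/2\rfloor$. Set

$$\mu_1=\mu\,\frac{n_1^2}{n^2},\qquad m=\sqrt{2\mu_1},\qquad \psi_1=\psi(\mu_1),\qquad N_1=\frac{n_2^2e^{-\psi_1}}{J(1+\psi_1)}.$$

First, we screen the variants on $I_1$. Let $\mathbf Z$ be the $n_1\times d$ matrix of scores and $x_\ell\in\mathbb R^{n_1}$ the vector of values of $X_\ell$. Form

$$\Delta=\frac{\mathbf Z\Omega\mathbf Z^\top-(\operatorname{tr}\Omega)I}{J},\qquad \Delta^\circ=\Delta-\frac{\operatorname{tr}\Delta}{n_1}I,\qquad D=\frac{\Delta^\circ}{\sqrt2\|\Delta^\circ\|_F}. \tag{5}$$

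If $\mu_1\le1$, let $\widehat S=\{1,\dots,p\}$. Otherwise let

$$\widehat S=\{\ell:x_\ell^\top Dx_\ell\ge t\|x_\ell\|^2/n_1\},\qquad
t=\begin{cases}2m,&\mu_1\le q/3,\\(q+\mu_1)/m,&q/3<\mu_1<q,\\ \sqrt{2q},&\mu_1\ge q.\end{cases} \tag{6}$$

A variant is kept when subjects with similar images have similar genotypes. The rule does not depend on the scales $s_\ell$.

Second, let $k=1\vee(d\wedge\lfloor N_1^{1/(2\alpha+1)}\rfloor)$. For $v=2,3$, compute

$$\widehat A_v=\frac1{n_2}\sum_{i\in I_v}X_{i,\widehat S}\,(z_{i1},\dots,z_{ik}),\qquad \widehat\Gamma_v=\frac1{n_2}\sum_{i\in I_v}X_{i,\widehat S}\,Y_i .$$

Third, set

$$\widehat\theta=(\widehat A_2^\top\widehat A_3)^{-1}\widehat A_2^\top\widehat\Gamma_3,$$

with $\widehat\theta=0$ if the inverse does not exist. The estimator $\widehat B$ is the projection of $\sum_{j\le k}j^a\widehat\theta_j\varphi_j$ onto the unit ball of $L^2(\mathcal T)$.

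To test $H_0:B=0$ when $\beta=0$, we reject if

$$\widehat\Gamma_2^\top\widehat\Gamma_3>N_1^{1/4}|\widehat S|^{1/2}/n_2. \tag{7}$$

## 4 Theoretical Properties

Fix $a>1/2$, $r>0$, $\delta\in(0,1)$, $h_0>0$ and $\Lambda\ge4$. Positive constants $c,C$ may depend on these and may change between occurrences. Limits are as $n\to\infty$, and $\|\cdot\|$ is the operator norm for matrices.

**Assumption 1.** $J\ge n^\delta(n+d)$ and $2J\le p\le n^{1/\delta}$.

**Assumption 2.** $h_0\le h_j\le1$ for $j\le d$, and $\sum_jj^{2r}b_j^2\le1$.

**Assumption 3.** The parameters $\Xi$, $s$, $\beta$ and the covariances of $\epsilon$ are measurable, possibly randomized, functions of $G$. They satisfy $\|\Xi\|\le\Lambda$, $1/2\le s_\ell\le2$, $\operatorname{Var}\epsilon\le\Lambda$, $\mathbb E\|\beta\|^2\le\Lambda$ and $\mathbb E(\beta\beta^\top\mid G,\Xi,s)\preceq(\Lambda/n)I$.

Assumption 3 allows unknown linkage disequilibrium. Its last condition is a form of balanced pleiotropy. It holds for $\beta=0$, and also when every active variant has an independent $N(0,1/J)$ direct effect.

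Let $\mathcal P$ be the class of laws obtained by choosing $B$ and the functions in Assumption 3. Probabilities include the draw (3). Define

$$\mathcal R(x)=d^{-2r}+(1+x)^{-2r/(2r+2a+1)}.$$

**Theorem 1.** *Under Assumptions 1–3,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde B}\ \sup_{P\in\mathcal P}P\Big\{\|\widetilde B-B\|_2^2\ge c\,\mathcal R\big(N(1+\psi)^2\big)\Big\}\ge\frac14,$$

*where the infimum is over all estimators. The bound remains true when $\beta=0$ is known.*

**Theorem 2.** *Under Assumptions 1–3, the estimator with $\omega=1/(2+q)$ satisfies*

$$\|\widehat B-B\|_2^2=O_P\Big\{\mathcal R\big(N/(1+q)^3\big)\Big\}$$

*uniformly over $\mathcal P$. If $\mu\ge(1+\varepsilon)q$ for a fixed $\varepsilon>0$, then $\omega=\varepsilon/(2+2\varepsilon)$ gives $\|\widehat B-B\|_2^2=O_P\{\mathcal R(n^2/J)\}$ uniformly over $\mathcal P$.*

Since $\psi\le q\le\delta^{-1}\log n$, the minimax rate is $\mathcal R(N)$ up to logarithmic factors. When $\mu\ge(1+\varepsilon)q$, the bounds agree up to constants. The term $d^{-2r}$ is due to the components that no variant affects. Theorem 2 also bounds the prediction loss of Li et al. (2026), because the covariance operator of $\mathbb E(Z\mid X)$ has norm at most one.

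**Corollary 1.** *Let Assumptions 2–3 hold with $J=n^\kappa$ and $p=n^\gamma$, where $1<\kappa<2<\gamma$. Suppose $\mu/\log n\to\rho\in(0,\infty)$, and put*

$$\rho^*=\begin{cases}(\gamma-2)/2,&\gamma+2\kappa\le6,\\[2pt] \big(\sqrt{\gamma+2-2\kappa}-\sqrt{2-\kappa}\big)^2,&\gamma+2\kappa>6.\end{cases}$$

*If $\rho<\rho^*$, no estimator of $B$ is uniformly consistent. If $\rho>\rho^*$, then $\widehat B$ converges at a polynomial rate. Moreover $\rho^*<\gamma-\kappa$.*

The next result shows that the causal effect is estimated without accurate estimation or selection in the first stage.

**Proposition 1.** *Under Assumptions 1–3, there is a law in $\mathcal P$ with the following properties.*

1. *Every estimator $\widetilde G$, even one that is given $S$, has $\mathbb E\|\widetilde G-G\|_F^2\ge(1-o(1))\,\mathbb E\|G\|_F^2$.*
2. *If $\psi\to\infty$, every data-dependent set $\widetilde S$ with $|\widetilde S|\le2J$ has $\mathbb E|\widetilde S\cap S|=o(J)$.*

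For example, take $J=n^{3/2}$ and $p=n^3$. The causal effect becomes estimable when $\sum_jh_j^2$ crosses $2n\log n$. Placing a positive fraction of the active variants in a list of length $2J$ requires $\sum_jh_j^2\ge(6-o(1))\,n\log n$.

Finally, consider testing $B=0$ against $\sum_{j\le d}\theta_j^2\ge b_0^2$, with $\beta=0$ and $b_0\in(0,1]$ fixed. The risk of a test is the sum of its largest type I and type II error probabilities.

In the *unknown covariance experiment*, the image is recorded only as $Lz$, for an unknown, nonrandom, invertible $d\times d$ matrix $L$. The risk then includes a supremum over $L$. For this experiment put $d'=d\wedge\lfloor n^{1-\delta}\rfloor$, and modify Section 3 in two ways. Replace $\mu$ by $\mu[d']$. In forming $D$, replace $\Delta$ by the projector $\Pi$ onto the span in $\mathbb R^{n_1}$ of the first $d'$ recorded coordinates.

**Theorem 3.** *Let Assumptions 1–3 hold with $\beta=0$.*

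1. *With known covariance, the risk of (7) tends to $0$ if $N/(1+q)^3\to\infty$. The minimax risk tends to $1$ if $N(1+\psi)^2\to0$.*
2. *In the unknown covariance experiment with $h_j\equiv h\le1/2$, the risk of the modified test tends to $0$ if $N[d']/(1+q)^3\to\infty$. The minimax risk tends to $1$ if $N[d\wedge n]\,(1+\psi[d\wedge n])^2\to0$.*

**Corollary 2.** *In the setting of Theorem 3, let $h_j\equiv h\le1/2$, $J=n^\kappa$, $p=n^\gamma$ and $d\asymp n^\lambda$, where $1<\kappa<2<\gamma$ and $0\le\lambda<\kappa$. With known covariance, the minimax testing risk tends to $0$ if $\kappa<1+\lambda/2$ and to $1$ if $\kappa>1+\lambda/2$. With unknown covariance, the same holds with $\lambda\wedge1$ in place of $\lambda$.*

Thus an exposure with boundedly many heritable components fails for every $\kappa>1$. An image with enough of them succeeds for every $\kappa<3/2$, and for every $\kappa<2$ if its covariance is known.

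## 5 Discussion

In this model, the limit on the number of instruments depends on how many heritable components the image has. It can be nearly $n^2$, whereas the bound of Li et al. (2026) requires fewer than $n^{1/2}$.

Our assumptions differ from theirs. They allow fixed loadings and non-Gaussian errors, while we use Gaussian variables and random loadings shared across components. We do not treat $J\lesssim n$, and our estimator uses $J$, $\Omega$, $a$ and $r$. A logarithmic gap remains unless $\mu\ge(1+\varepsilon)q$.

The laws used in Theorem 1 have correlated variants, although $\operatorname{Cov}(X)$ is well conditioned with probability tending to one. We do not claim that lower bound for variants known to be uncorrelated. The $n^{3/2}$ barrier uses ill-conditioned matrices $L$.

## A Proofs of the main theorems

The lemmas used here are proved in Section B.

**Proof of Theorem 1.** Put $\bar N=N(1+\psi)^2$ and $k=d\wedge\lceil(1+\bar N)^{1/(2\alpha+1)}\rceil$, so that $k^{-2r}\asymp\mathcal R(\bar N)$. Consider the $2^k$ effects with

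$$\theta_j=\pm c_0k^{-\alpha-1/2}\quad(k<j\le2k),\qquad \theta_j=0\text{ otherwise}.$$

They satisfy Assumption 2 if $c_0\le2^{-\alpha}$.

Assign to each effect the law of Lemma 6 with $d'=d$. If $k=d$, all varying coordinates exceed $d$. Otherwise $\bar Nk^{-2\alpha-1}\le1$. In both cases, laws differing in one sign are within total variation $1/4$, for small $c_0$ and large $n$.

Draw the signs uniformly, and estimate each by the sign of the corresponding coefficient of $\widetilde B$. Each sign is wrong with probability at least $3/8$. There are at most $k$ errors, so with probability at least $2/7$ there are at least $k/8$. Each error contributes at least $c_0^2k^{-2r-1}$ to $\|\widetilde B-B\|_2^2$. ∎

**Proof of Theorem 2.** The function $\psi(\cdot)$ is nonincreasing and $2$-Lipschitz, and $\psi(\mu)=\psi(\mu\wedge q)$. Since $\mu_1\ge(1-2\omega)\mu$, we get $\psi_1\le\psi+4\omega q$. The first choice of $\omega$ therefore gives $N_1\ge cN/(1+q)^3$. The second gives $\psi_1=0$ and $N_1\asymp n^2/J$.

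It suffices to prove the bound $O_P\{\mathcal R(N_1)\}$ along an arbitrary sequence of laws. The loss is at most $4$, so by passing to subsequences we may assume $N_1\to\infty$.

*Step 1: the selected instruments.* The matrix $\mathbf Z$ is independent of the parameters. Condition on a value satisfying (11). If $\mu_1>1$, then

$$\|\Delta^\circ\|_F^2=4\mu_1\{1+O(n^{-1/4})\},\qquad \operatorname{tr}(D\Delta)=\|\Delta^\circ\|_F/\sqrt2,$$

so $D$ satisfies (12). Take $f$ and $K$ from Lemma 3 and put $\varsigma^2=K/n_2^2$. Since $K\ge Jf\ge n_2f$,

$$|\widehat S|=O_P(K),\qquad f/n_2\le\varsigma^2,\qquad \varsigma^2/f^2\le C/N_1. \tag{8}$$

Let $A$ have rows $s_\ell g_\ell^\top$ for $\ell\in\widehat S$, and let $A_k$ consist of its first $k$ columns. By Lemma 4, the leading $k\times k$ block of $\sum_{\ell\in\widehat S}g_\ell g_\ell^\top$ has mean between $cfI$ and $CfI$. Its deviation from the mean has Frobenius norm $O_P(k\sqrt{f/J})=O_P(k\varsigma)$.

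Since $2\alpha+1>2$, we have $k\varsigma/f\le CkN_1^{-1/2}\to0$. The scales change the quadratic form by a factor of at most $4$. Hence, with probability tending to one,

$$cfI\preceq A_k^\top A_k\preceq CfI. \tag{9}$$

*Step 2: the bias.* We may restrict to $\|G\|\le2$, where $\Sigma_X=\operatorname{Cov}(X)$ has bounded norm. Put $V=Y-\sum_{j\le k}\theta_jz_j$. Given the parameters and $\widehat S$,

$$u:=\operatorname{Cov}(X_{\widehat S},V)=A\theta^{>}+\eta,$$

where $\theta^>=(0,\dots,0,\theta_{k+1},\dots,\theta_d)^\top$ and $\eta=(\Sigma_X\beta)_{\widehat S}$. Lemma 4 gives $\|A\theta^>\|^2=O_P(fk^{-2\alpha})$.

The screening step does not use $Y$, so $\beta$ is independent of $\widehat S$ given $(G,\Xi,s)$. Assumption 3 then gives $\|\eta\|^2=O_P(K/n)$ and $\|A_k^\top\eta\|^2=O_P(kf/n)$. With (8) and (9),

$$\|A_k^\top u\|^2=O_P(f^2k^{-2\alpha}+k\varsigma^2),\qquad \|u\|^2/n_2=O_P(\varsigma^2). \tag{10}$$

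*Step 3: the sampling error.* Write $\widehat A_v=A_k+E_v$ and $\widehat\Gamma_3-\widehat A_3\theta_{1:k}=u+e$. Condition on the parameters and on the data in $I_1$.

For a centred, jointly Gaussian vector $U$ and scalar $W$, Isserlis' formula gives $\operatorname{Cov}(UW)\preceq2\operatorname{Var}(W)\operatorname{Cov}(U)$. So $e$ and the columns of $E_2,E_3$ are centred with covariance at most $(\sigma^2/n_2)I$, where $\sigma^2=C(1+\|\beta\|^2)=O_P(1)$. Also $E_2$ is independent of $(E_3,e)$.

The inner product of one such error with a fixed vector $w$ has second moment at most $\sigma^2\|w\|^2/n_2$. The inner product of two independent errors has second moment at most $\sigma^4|\widehat S|/n_2^2$. Applying these bounds entrywise, and using (8)–(10), we obtain

$$\|\widehat A_2^\top\widehat A_3-A_k^\top A_k\|_F=O_P(k\varsigma)=o_P(f),\qquad \|\widehat A_2^\top(u+e)\|^2=O_P(f^2k^{-2\alpha}+k\varsigma^2).$$

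Since $\widehat\theta-\theta_{1:k}=(\widehat A_2^\top\widehat A_3)^{-1}\widehat A_2^\top(u+e)$, it follows that

$$\|\widehat\theta-\theta_{1:k}\|^2=O_P(k^{-2\alpha}+k/N_1)=O_P(k^{-2\alpha}).$$

Projection onto the unit ball does not increase the loss. Therefore

$$\|\widehat B-B\|_2^2\le k^{2a}\|\widehat\theta-\theta_{1:k}\|^2+k^{-2r}=O_P(k^{-2r}),$$

and $k^{-2r}\asymp\mathcal R(N_1)$. ∎

**Proof of Corollary 1.** Here $d\asymp n^{2\kappa-2}\log n$, so Assumption 1 holds for small $\delta$. By (4), $N=n^{\nu(\rho)+o(1)}$, where

$$\nu(\rho)=\begin{cases}2-\gamma+2\rho,&\rho\le(\gamma-\kappa)/3,\\ 2-\kappa-(\gamma-\kappa-\rho)^2/(4\rho),&(\gamma-\kappa)/3<\rho<\gamma-\kappa,\\ 2-\kappa,&\rho\ge\gamma-\kappa.\end{cases}$$

On $[0,\gamma-\kappa]$ this function increases strictly from $2-\gamma<0$ to $2-\kappa>0$, and its zero is $\rho^*$. Apply Theorems 1 and 2. ∎

**Proof of Proposition 1.** Take $B=0$, $\beta=0$, $\Xi=I$ and an independent $\epsilon\sim N(0,1)$. Let $s_\ell^{-2}=1+\chi_\ell\operatorname{tr}\Omega/J$. Now let $\mathbf Z$ contain all $n$ subjects. Condition on the event of Lemma 5, whose probability tends to one.

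Given $S$ and the data, each active loading has posterior covariance

$$(J\Omega^{-1}+\mathbf Z^\top\mathbf Z)^{-1}\succeq(1-o(1))\,\Omega/J.$$

Since $\mathbb E\|G\|_F^2=\operatorname{tr}\Omega$, part 1 follows.

The genotype columns are conditionally independent with the law $M_0$ of Lemma 5. The posterior probability that $\ell\in S$ is $w(x_\ell)$, and $\sum_\ell\mathbb E\,w(x_\ell)^2=J\,\mathbb E_0w\le CJe^{-\psi}$. By Cauchy–Schwarz,

$$\mathbb E\sum_{\ell\in\widetilde S}w(x_\ell)\le CJe^{-\psi/2}.$$

The excluded event contributes $o(J)$. ∎

**Proof of Theorem 3.** *Upper bounds.* In both parts $N_1\to\infty$. Under $H_0$, the statistic in (7) is an inner product of two independent errors as in Step 3 above. Chebyshev's inequality bounds the type I error by $CN_1^{-1/2}+o(1)$.

Under the alternative, suppose that either $\mu_1\le1$ or $D$ satisfies (12). Lemma 4 and (8) give $\|A\theta_{1:d}\|^2\asymp f$ with probability tending to one. By the bounds in Step 3, the statistic equals $\|A\theta_{1:d}\|^2+O_P(\varsigma)$. The critical value is $O_P(N_1^{1/4}\varsigma)=o_P(f)$, so the power tends to one.

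It remains to verify (12) for the modified test when $\mu_1>1$. Since $N[d']\to\infty$, we have $J\le n^2$ and $d\le n^{2-\delta}$ for large $n$. After a fixed rotation of the scores, $\mathbf Z=(\mathbf Z',\mathbf Z'')$ is standard Gaussian and $\Pi$ projects onto the $d'$ columns of $\mathbf Z'$.

Put $\Pi^\circ=\Pi-(d'/n_1)I$. Then $\|\Pi^\circ\|_F^2=d'(1-d'/n_1)$ and

$$\frac Jh\operatorname{tr}(\Pi^\circ\Delta)=\Big(1-\frac{d'}{n_1}\Big)\|\mathbf Z'\|_F^2+\operatorname{tr}(\Pi^\circ\mathbf Z''\mathbf Z''^\top).$$

The last term is centred with variance at most $2dd'$. The right side is therefore $n_1d'\{1+O(n^{-c})\}$ with probability tending to one, which gives $\operatorname{tr}(D\Delta)=m\{1+O(n^{-c})\}$. Finally, $\mu_1>1$ implies $d'\ge n^{2\delta}$, so $\|D\|\le C/\sqrt{d'}\le Cn^{-\delta}$.

*Lower bounds.* Compare $B=0$ with $B=b_0\varphi_1$. Lemma 6 proves part 1. It also proves part 2 when $d\le n$, on taking $L=I$.

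For $d>n$, use the laws of Lemma 6 with its $d'$ equal to $n$. Split $z=(z',z'')$ after coordinate $n$, and put

$$Lz=(z',\ Mz'+\varepsilon z''),$$

where $M$ is an independent standard Gaussian matrix. This defines a prior on invertible matrices $L$.

The second block of the recorded data is $\mathbf Z'M^\top+\varepsilon\mathbf Z''$. The square matrix $\mathbf Z'$ is almost surely invertible. Hence, given all genotypes, scores and outcomes, $\mathbf Z'M^\top$ has a density.

Translation is continuous in $L^1$. By dominated convergence, we can choose $\varepsilon=\varepsilon_n>0$ so that deleting $\varepsilon\mathbf Z''$ changes the law of the data by at most $1/n$ in total variation, under both hypotheses. After this deletion, the data are a randomized function of the genotypes, the outcomes and $\mathbf Z'$. Lemma 6 completes the proof. ∎

**Proof of Corollary 2.** We have $\mu\asymp n^{2+\lambda-2\kappa}$. If the exponent is positive, then $N=n^{2-\kappa}$ for large $n$. If it is negative, then $N\asymp n^{2-\gamma}$. The same calculation applies to $N[d']$ and $N[d\wedge n]$. Apply Theorem 3 with $\delta$ sufficiently small. ∎

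## B Auxiliary Lemmas

Assumptions 1–3 are in force throughout.

**Lemma 1.** *Let $\mathbf Z$ be an $n'\times d'$ standard Gaussian matrix with columns $\mathbf Z_j$, where $n/2\le n'\le n$ and $d'\le d$. Let $\Omega'$ be the leading $d'\times d'$ block of $\Omega$. Define $\Delta$ as in (5) using $\Omega'$, and put $\mu'=n'^2\operatorname{tr}(\Omega'^2)/(4J^2)$. With probability tending to one,*

$$\frac{\|\mathbf Z\|^2}{J}+\|\Delta\|\le Cn^{-\delta},\quad \Big|\frac{\|\Delta\|_F^2}{4\mu'}-1\Big|\le n^{-1/4},\quad(\operatorname{tr}\Delta)^2\le\mu',\quad\max_j\|\mathbf Z_j\|^2\le2n. \tag{11}$$

*The event $\mathcal G=\{\|G\|^2\le\max_jh_j+1/4,\ \max_\ell\|g_\ell\|^2\le1/4\}$ also has probability tending to one.*

*Proof.* A standard Gaussian $u\times v$ matrix has norm at most $\sqrt u+\sqrt v+x$ with probability at least $1-e^{-x^2/2}$. Together with Assumption 1 and $|S|/J\to1$ in probability, this gives the operator norm bounds. The two maxima are controlled by chi-square tails and union bounds. Also $\mathbb E(\operatorname{tr}\Delta)^2=8\mu'/n'$.

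Let $\mathbf z_i$ denote the rows of $\mathbf Z$ and put $H=\operatorname{tr}(\Omega'^2)$. Then

$$J^2\|\Delta\|_F^2=\sum_{i\ne i'}(\mathbf z_i^\top\Omega'\mathbf z_{i'})^2+\sum_i(\mathbf z_i^\top\Omega'\mathbf z_i-\operatorname{tr}\Omega')^2.$$

Each term of the first sum has mean $H$ and second moment at most $9H^2$. Terms with disjoint indices are independent, so that sum has variance at most $Cn^3H^2$. The second sum has mean $2n'H$. Chebyshev's and Markov's inequalities finish the proof. ∎

**Lemma 2.** *Let $Q=\sum_i\lambda_i(y_i^2-1)$, where the $y_i$ are independent $N(0,1)$, $2\sum_i\lambda_i^2=1$ and $\max_i|\lambda_i|\le Cn^{-c}$. For large $n$ and all $u\le C\sqrt{\log n}$,*

$$\frac{c\,e^{-u_+^2/2}}{1+u_+}\le P(Q\ge u)\le Ce^{-u_+^2/2}.$$

*Proof.* It suffices to treat $u\ge0$. Expanding the logarithm gives $\log\mathbb Ee^{uQ}=u^2/2+O(u^3n^{-c})$, and Markov's inequality gives the upper bound.

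Under the law tilted by $e^{uQ}$, the $y_i$ are independent centred normals with variances $(1-2u\lambda_i)^{-1}$. Then $Q$ has mean $u+O(u^2n^{-c})$, variance $1+O(un^{-c})$ and Berry–Esseen error $O(n^{-c})$. The interval $[u,u+1/(1+u)]$ therefore has tilted probability at least $c/(1+u)$. On that interval, the density of the original law with respect to the tilted law is at least $ce^{-u^2/2}$. ∎

**Lemma 3.** *Fix $\mathbf Z$ satisfying (11) with $n'=n_1$ and $d'=d$. If $\mu_1>1$, suppose the symmetric matrix $D=D(\mathbf Z)$ satisfies*

$$\operatorname{tr}D=0,\qquad \|D\|_F^2=\tfrac12,\qquad \|D\|\le Cn^{-c},\qquad \operatorname{tr}(D\Delta)=m\{1+O(n^{-c})\}. \tag{12}$$

*Let $f$ and $f_0$ be the conditional probabilities of selecting an active and an inactive variant, and put $K=Jf+pf_0$. Then $f\ge n^{-C}$ and $n_2^2f^2/K\ge cN_1$.*

*Proof.* If $\mu_1\le1$, then $f=f_0=1$ and $e^{-\psi_1}\le e^2J/p$, which gives the claim.

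Otherwise put $F=D-(t/n_1)I$, so that selection is the event $x_\ell^\top Fx_\ell\ge0$. Up to a positive scalar factor, an inactive column has law $N(0,I)$. An active column has law $N(0,I+\upsilon\Delta)$ up to such a factor, where $\upsilon=(1+\operatorname{tr}\Omega/J)^{-1}=1+O(n^{-\delta})$.

Note that $t\le C\sqrt{\log n}$. Under either law, the quadratic form has variance $1+O(n^{-c})$ and eigenvalues $O(n^{-c})$. Its mean is $-t$ for an inactive column and $m\{1+O(n^{-c})\}-t+O(n^{-c})$ for an active one. Lemma 2 yields the following bounds.

| Range | $f$ is at least | $f_0$ is at most |
|---|---|---|
| $\mu_1\le q/3$ | $ce^{-\mu_1}/\sqrt{1+\mu_1}$ | $Ce^{-4\mu_1}$ |
| $q/3<\mu_1<q$ | $ce^{-\psi_1}/\sqrt{1+\psi_1}$ | $Ce^{-q-\psi_1}$ |
| $\mu_1\ge q$ | $c$ | $Ce^{-q}$ |

In the first row $\mu_1\le\psi_1=q-2\mu_1$. So in every row, both $f/J$ and $f^2/(pf_0)$ are at least $ce^{-\psi_1}/\{J(1+\psi_1)\}$. Both claims follow. ∎

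The next lemma shows that the selected loadings remain spread over all directions, even when selection is a rare event.

**Lemma 4.** *In the setting of Lemma 3, let $v,v'\in\mathbb R^d$ be fixed unit vectors and put $W(v,v')=\sum_{\ell\in\widehat S}(g_\ell^\top v)(g_\ell^\top v')$. Conditionally on $\mathbf Z$,*

$$cf\le\mathbb EW(v,v)\le Cf,\qquad \operatorname{Var}W(v,v')\le Cf/J.$$

*Proof.* Consider one active variant. Its selection is determined by $x=\mathbf Zg+\boldsymbol\xi$, where $\boldsymbol\xi\sim N(0,I_{n_1})$ is independent of $g$.

Write $g=\widetilde g+g^\perp$ with $\widetilde g=\mathbb E(g\mid x)$. The residual $g^\perp$ is Gaussian and independent of $x$. By (11),

$$\operatorname{Cov}(g^\perp)=(J\Omega^{-1}+\mathbf Z^\top\mathbf Z)^{-1}\succeq(1-Cn^{-\delta})\,\Omega/J.$$

Hence $\mathbb E\{\mathbf 1_{\rm sel}(g^\top v)^2\}\ge cf/J$, and $\widetilde g^\top v$ is Gaussian with variance at most $Cn^{-\delta}/J$. Splitting at $|\widetilde g^\top v|=J^{-1/2}$ and using $f\ge n^{-C}$ gives

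$$\mathbb E\{\mathbf 1_{\rm sel}(\widetilde g^\top v)^4\}\le(f+Ce^{-cn^\delta})/J^2\le2f/J^2.$$

Thus $\mathbb E\{\mathbf 1_{\rm sel}(g^\top v)^4\}\le Cf/J^2$. By Cauchy–Schwarz, $\mathbb E\{\mathbf 1_{\rm sel}(g^\top v)^2\}\le Cf/J$. Summing over variants gives the bounds on the mean.

For the variance, write $W=\sum_\ell\Phi(g_\ell,\boldsymbol\xi_\ell)$. The fourth moment bound gives $p\,\mathbb E\Phi^2\le Cf/J$.

Given $(G,\Xi)$, expand the $\ell$th summand in orthonormal Hermite polynomials of $\boldsymbol\xi_\ell$. For a multi-index $\mathbf i$, let $a_{\mathbf i}\in\mathbb R^p$ collect the coefficients. Since $\operatorname{Cov}(\boldsymbol\xi_\ell,\boldsymbol\xi_{\ell'})=\Xi_{\ell\ell'}I$,

$$\operatorname{Var}(W\mid G,\Xi)=\sum_{|\mathbf i|\ge1}a_{\mathbf i}^\top\Xi^{\circ|\mathbf i|}a_{\mathbf i},$$

where $\circ$ denotes entrywise multiplication. The Schur product theorem gives $\Lambda I-\Xi^{\circ j}=(\Lambda I-\Xi)\circ\Xi^{\circ(j-1)}\succeq0$. The expected conditional variance is therefore at most $\Lambda p\,\mathbb E\Phi^2$.

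Finally, $\mathbb E(W\mid G,\Xi)$ is a sum of independent functions of the $g_\ell$, so its variance is at most $p\,\mathbb E\Phi^2$. ∎

**Lemma 5.** *Fix an $n\times d'$ matrix $\mathbf Z$ satisfying (11), a vector $\mathbf Y$ with $\|\mathbf Y\|^2\le2n$, and $\upsilon\in(0,1]$. Put $\pi=J/p$. For $\theta\in\mathbb R^{d'}$ with $\sum_jj^{2\alpha}\theta_j^2\le1$, define*

$$\Delta_\theta=\frac{(\mathbf Z+\mathbf Y\theta^\top)\Omega'(\mathbf Z+\mathbf Y\theta^\top)^\top-(\operatorname{tr}\Omega')I}{J},\qquad M_\theta=(1-\pi)N(0,I)+\pi N(0,I+\upsilon\Delta_\theta).$$

*Let $w$ be the posterior probability of the second component, and let $\mathbb E_\theta$ denote expectation under that component. Then $\mathbb E_\theta w\le Ce^{-\psi[d']}$. If $\theta$ and $\widetilde\theta$ differ only in coordinate $j$, then*

$$p\int\big(\sqrt{dM_\theta}-\sqrt{dM_{\widetilde\theta}}\big)^2\le CN[d'](1+\psi[d'])^2(\theta_j-\widetilde\theta_j)^2.$$

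*Proof.* We drop $[d']$ from the notation. Since $\alpha>1/2$, we have $\|\theta\|_1\le C$, and so $\|\mathbf Z\Omega'\theta\|\le C\sqrt n$. Consequently,

$$\|\Delta_\theta-\Delta_0\|_F\le Cn/J,\qquad \|\partial\Delta_\theta/\partial\theta_j\|_F\le Cn/J. \tag{13}$$

The first claim is trivial if $\mu\ge q$, so let $\mu<q$. Put $U=\upsilon\Delta_\theta$. By (11) and (13), $\|U\|\le Cn^{-\delta}$ and $\|U\|_F^2\le4\mu+o(1)$.

Let $\mathcal L$ be the likelihood ratio of $N(0,I+U)$ to $N(0,I)$. For $0\le u\le1$,

$$\mathbb E_\theta\mathcal L^u=\det(I+U)^{-u/2}\det(I-uU)^{-1/2}=\exp\Big\{\frac{u(1+u)}4\|U\|_F^2+O(\|U\|\,\|U\|_F^2)\Big\}.$$

The remainder is $o(1)$ because $\mu\le C\log n$. Since $w\le1\wedge2\pi\mathcal L\le(2\pi\mathcal L)^u$ and $\pi=e^{-q}$, optimizing over $u$ proves the first claim.

Let $T$ be the score of $N(0,I+U)$ for $\theta_j$. The Fisher information of $M_\theta$ for $\theta_j$ is $\mathcal I=\pi\,\mathbb E_\theta(wT^2)$. The score is a centred Gaussian quadratic form, and (13) gives $\|T\|_{L^2}\le Cn/J$. By Gaussian hypercontractivity, $\|T\|_{L^{2v}}\le2v\|T\|_{L^2}$ for $v\ge1$.

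Hölder's inequality with $v=2+\psi$, together with $w\le1$, gives

$$p\,\mathcal I\le J(\mathbb E_\theta w)^{1-1/v}\|T\|_{L^{2v}}^2\le C\,\frac{n^2}{J}\,e^{-\psi}(1+\psi)^2.$$

Integrate the derivative of the square root of the density along the segment from $\theta$ to $\widetilde\theta$. This bounds the squared Hellinger distance by $(\theta_j-\widetilde\theta_j)^2\sup\mathcal I/4$. ∎

The last lemma chooses the confounding so that the outcome is independent of the image. It also makes the variants conditionally independent given the outcome and the retained scores.

**Lemma 6.** *Let $d'\le d$. If $d'<d$, assume $h_j\le1/2$ for all $j$, and consider only effects with $\theta_j=0$ for $j>d'$. There are laws $P_B\in\mathcal P$ with $\beta=0$ that have the following property. If $B$ and $\widetilde B$ differ only in coordinate $j$, the two laws of the $n$ observations of $(X,Y,z_1,\dots,z_{d'})$ are within total variation*

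$$C\,N[d']^{1/2}(1+\psi[d'])\,|\theta_j-\widetilde\theta_j|\,\mathbf 1\{j\le d'\}+o(1),$$

*uniformly in $B$ and $\widetilde B$. If $d'=d$, the same bound holds when the whole image is observed.*

*Proof.* Split $G=(G',G'')$ and $z=(z',z'')$ after coordinate $d'$. Put $u=G'\theta_{1:d'}$ and

$$\upsilon_\ell=\big(1+\operatorname{tr}\Omega'/J+\|\bar g_\ell''\|^2\big)^{-1}.$$

Off the event $\mathcal G$, take $\Xi=I$, $s_\ell=1$ and an independent standard normal $\epsilon$.

On $\mathcal G$, take $s_\ell=\upsilon_\ell^{1/2}$ for active variants and $s_\ell=1$ for the others. Let $Z$, $Y\sim N(0,1)$ and $\zeta$ be independent, and set

$$\xi=uY+\zeta,\qquad \zeta\sim N\big(0,\ I+\operatorname{diag}(G''G''^\top)-G''G''^\top-\operatorname{diag}(u_\ell^2)\big).$$

The covariance is positive semidefinite because $\|G''\|^2\le3/4$ and $u_\ell^2\le1/4$. Moreover $\Xi_{\ell\ell}=1$, $\|\Xi\|\le4$ and $1/2\le s_\ell\le1$.

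The error $\epsilon=Y-\int ZB$ has variance at most $2$, and

$$\operatorname{Cov}(X_\ell,\epsilon)=s_\ell(u_\ell-g_\ell^\top\theta_{1:d})=0.$$

Thus $P_B\in\mathcal P$.

Given parameters in $\mathcal G$, the vector $G''z''+\zeta$ is independent of $(z',Y)$. Its coordinates are independent, with variances $1+\|g_\ell''\|^2-u_\ell^2$. Deleting the terms $u_\ell^2$ from these variances, for all $n$ subjects, costs Kullback–Leibler divergence at most $Cn\sum_\ell u_\ell^4$. The expectation of this bound is at most $Cn/J=o(1)$.

Let $Q_\theta$ be the law of the observations with the modified variances, now used for every $G$. By Pinsker's inequality and Lemma 1, $Q_\theta$ is within $o(1)$ in total variation of their law under $P_B$.

Reveal the numbers $\upsilon_\ell$. They are independent of the $\chi_\ell$ and the $\bar g'_\ell$. Under $Q_\theta$, the law of $(\mathbf Z',\mathbf Y,\upsilon_1,\dots,\upsilon_p)$ does not depend on $\theta$, and given these variables the genotype columns are independent.

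An inactive column is $N(0,I)$. An active column is centred Gaussian with covariance

$$\upsilon_\ell\big\{\Delta_\theta+(\operatorname{tr}\Omega'/J+1+\|\bar g''_\ell\|^2)I\big\}=I+\upsilon_\ell\Delta_\theta.$$

So column $\ell$ has the law $M_\theta$ of Lemma 5, with $\upsilon=\upsilon_\ell$. The conditions of that lemma hold with probability tending to one. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. This proves the bound.

If $d'=d$, then on $\mathcal G$ the scores $z_j$ with $j>d$ are independent of all other observations. Observing them does not change the bound. ∎
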